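\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{inftheorem}{Informal Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\NCal}{\mathcal{N}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}

\title{\bf A Short Complexity Analysis of First-Order Algorithms for Nonlinear Generalized Nash Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the quadratic penalty and augmented Lagrangian algorithms of Jordan, Lin and Zampetakis for \textit{nonlinear generalized Nash equilibrium problems (NGNEPs)}. Their main result is that both algorithms reach an $\epsilon$-solution after $\tilde{O}(\epsilon^{-1})$ gradient evaluations in monotone games, and after $\tilde{O}(\epsilon^{-1/2})$ in strongly monotone games. We give one short, self-contained proof of all four bounds. The outer loop of either algorithm is controlled by evaluating its stopping condition at an equilibrium and completing a square. The argument also lowers the logarithmic factors in three of the bounds, and gives $O(\epsilon^{-1/2})$ for the penalty method in the strongly monotone case. Like the original proof, it uses the existence of Lagrange multipliers, without which we show that the result is false.
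\end{abstract}

\section{Introduction}
In a generalized Nash equilibrium problem (GNEP), the decisions of the other players determine both what a player pays and what she is allowed to do. The model goes back to the theory of competitive economies~\citep{AD54} and is now a standard description of agents who share limited resources; see the survey of~\citet{FK10}.

\citet*{JLZ23}, cited below as JLZ, obtained global complexity bounds for monotone games with nonlinear costs and shared linear constraints, which they call NGNEPs.\footnote{Statement numbers for JLZ and for~\citet{Xu21} refer to the arXiv versions.} They studied a quadratic penalty method (AMPQP) and an augmented Lagrangian method (AMPAL), each using the accelerated mirror-prox (AMP) scheme as its inner solver. Their analysis treats the two methods separately. It takes nine lemmas over three appendices and imports the monotone rate of AMP from~\citet{CLO17}. This paper answers the following question: \textit{Is there one elementary argument that yields all of these bounds?}

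\subsection{Contribution}
We prove Theorems~3.1 and~3.2 of JLZ for the same algorithms, parameters and solution concept. Their bounds in the monotone case are $O(\epsilon^{-1})$ for AMPQP and $O(\epsilon^{-1}\log(1/\epsilon))$ for AMPAL. In the strongly monotone case their bound is $O(\epsilon^{-1/2}\log(1/\epsilon))$ for both. All four are contained in the following statements.
\begin{inftheorem}[Theorem~\ref{Thm:QP}]
AMPQP finds an $\epsilon$-solution with $O(\epsilon^{-1})$ gradient evaluations if the game is monotone, and with $O(\epsilon^{-1/2})$ if it is strongly monotone.
\end{inftheorem}
\begin{inftheorem}[Theorem~\ref{Thm:AL}]
For AMPAL, the corresponding counts are $O(\epsilon^{-1}\log^{1/2}(1/\epsilon))$ and $O(\epsilon^{-1/2}\log^{1/4}(1/\epsilon)\log\log(1/\epsilon))$.
\end{inftheorem}
The main simplification is Lemma~\ref{Lemma:dual}. When the inner stopping condition is evaluated at an equilibrium, its three terms dominate the three terms in the expansion of
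\[
\|\text{new multiplier}-\text{optimal multiplier}\|^2-\|\text{old multiplier}-\text{optimal multiplier}\|^2 .
\]
This bounds the multipliers, and hence the constraint violation, for both algorithms at once. Approximate optimality is then the same stopping condition evaluated at a deviation. These few lines replace Lemmas~D.4, E.3 and~E.4 of JLZ, which make up most of the original proof. We need no splitting into active and inactive coordinates, no weighted averages of iterates, and no perturbed test multipliers. Two further short lemmas count the inner iterations. No convergence result is quoted from elsewhere.

Two points in the original statement need to be made precise. First, both proofs in JLZ start from an equilibrium with Lagrange multipliers, which their Proposition~B.1 asserts for every NGNEP. Such an equilibrium exists whenever the game is feasible and the private strategy sets are polyhedral, or a relative interior condition holds. It can fail to exist otherwise, and then both complexity theorems can fail as well (Example~\ref{Ex:disk}). We therefore state its existence as a hypothesis. Second, we take the output of AMPAL to be its last iterate, as the proof in JLZ does; see Remark~\ref{Rem:average}.

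\subsection{Related work}
Penalty and augmented Lagrangian methods for GNEPs were first analyzed asymptotically~\citep{PF05,KS16}. More recently,~\citet{TLB26} obtained rates for a different penalty scheme in strongly monotone games with nonlinear constraints. For AMPQP and AMPAL, we know of no analysis other than that of JLZ.

In convex programming, the complexity of such methods was studied by~\citet{LM13,LM16} and~\citet{Xu21}, and several ideas that we use come from this literature. Tracking the distance to an optimal multiplier, and bounding infeasibility by the multiplier step, go back to~\citet{Roc76}. Inequalities like Eq.~\eqref{eq:dual} appear in~\citet[Theorem~3]{Xu21} and inside the proof of Lemma~E.4 of JLZ. What we add is the direct derivation, and the observation that it suffices for both outer loops. \citet{Xu21} also notes that a penalty step is an augmented Lagrangian step with zero multiplier. Treating all constraints through one cone is standard; see~\citet{LZ18}. Recent analyses based on dual distances include~\citet{BL26} and~\citet{SGW26}. For strongly convex minimization,~\citet{LFL17} obtained a rate without logarithms for a single-loop penalty method.

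AMP is due to~\citet{CLO17} and builds on the mirror-prox method of~\citet{Nem04}. Our Lemma~\ref{Lemma:step} is not new: it condenses their one-step estimate, in the strongly monotone form found in Appendix~C of JLZ. We combine it with a midpoint argument, in the spirit of~\citet{Min62}, which bounds a regularized gap of the kind used by~\citet{NS11} by twice the ordinary gap.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting and states the rates of AMP. Section~\ref{sec:results} puts the two algorithms into a common form and states the complexity bounds, and Section~\ref{sec:conclu} concludes. Appendix~\ref{app:VE} discusses the existence of multipliers and is not needed for the proofs. Appendices~\ref{app:AMP} and~\ref{app:main} contain the entire complexity analysis.

\section{Preliminaries}\label{sec:prelim}
We recall the games, the solution concept and the inner solver used by JLZ.

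\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $[N]=\{1,\ldots,N\}$. Constants in $O(\cdot)$ may depend on the game and on the inputs of the algorithm, but not on $\epsilon$ or on an iteration counter. The notation $\tilde{O}(\cdot)$ also hides powers of $\log(1/\epsilon)$. Both denote upper bounds.

\subsection{Problem setup}
Player $\nu\in[N]$ chooses $x^\nu$ in a compact convex set $\hat{X}_\nu$. The product $\hat{X}=\prod_\nu\hat{X}_\nu\subseteq\br^n$ has diameter $D>0$, and $\PCal$ denotes the projection onto it. We write $x=(x^\nu,x^{-\nu})$.
\begin{definition}
In an NGNEP, player $\nu$ minimizes a continuously differentiable cost $\theta_\nu(x)$ over $x^\nu$, and $v_\nu=\nabla_{x^\nu}\theta_\nu$ is $\ell_\theta$-Lipschitz on $\hat{X}$ for some $\ell_\theta>0$. For each $s\in[S]$, the players in a group $\NCal_s\subseteq[N]$ share the constraints
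\[
A_sx^{\NCal_s}\leq b_s,\qquad E_sx^{\NCal_s}=d_s,
\]
where $x^{\NCal_s}$ collects their strategies. The groups may overlap. A point of $\hat{X}$ is \emph{feasible} if it satisfies these constraints for every $s$.
\end{definition}
The map $v=(v_1,\ldots,v_N)$ is Lipschitz with constant $\ell_F=\sqrt{N}\ell_\theta$. Throughout, we assume that for some $\alpha\geq0$,
\[
(x-z)^\top(v(x)-v(z))\geq\alpha\|x-z\|^2\quad\text{for all }x,z\in\hat{X}.
\]
The game is then \emph{monotone}, and it is \emph{strongly monotone} if $\alpha>0$. Note that $\alpha\leq\ell_F$.

\subsection{Solution concept}
Call $x\in\hat{X}$ \emph{$\epsilon$-feasible} if $\|\max\{0,A_sx^{\NCal_s}-b_s\}\|\leq\epsilon$ and $\|E_sx^{\NCal_s}-d_s\|\leq\epsilon$ for all $s\in[S]$.
\begin{definition}\label{def:eps}
An \emph{$\epsilon$-solution} is an $\epsilon$-feasible point $x$ such that
\begin{equation}\label{eq:QVI}
(x-z)^\top v(z)\leq\tilde{O}(\epsilon)
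\end{equation}
for every player $\nu$ and every $\epsilon$-feasible point of the form $z=(z^\nu,x^{-\nu})$.
\end{definition}
This is Definition~2.4 of JLZ. They impose on $z$ only the constraints of groups containing $\nu$, which is equivalent because the other residuals of $z$ equal those of $x$.
\begin{definition}\label{def:VE}
A \emph{variational solution} is a feasible point $\bar{x}$ with multipliers $\bar{\lambda}^s\geq0$ and $\bar{\mu}^s$ such that, for all $x\in\hat{X}$,
\begin{equation}\label{eq:VE}
(x-\bar{x})^\top v(\bar{x})+\sum_{s=1}^S\left((\bar{\lambda}^s)^\top(A_sx^{\NCal_s}-b_s)+(\bar{\mu}^s)^\top(E_sx^{\NCal_s}-d_s)\right)\geq0.
\end{equation}
\end{definition}
This is Definition~B.1 of JLZ with the players' KKT conditions added up. Complementary slackness is the case $x=\bar{x}$.

\subsection{Accelerated mirror-prox scheme}
Let $G$ be convex with an $\ell_G$-Lipschitz gradient. Accuracy for the variational inequality with operator $v+\nabla G$ on $\hat{X}$ is measured by
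\[
\gap(x)=\max_{z\in\hat{X}}Q(x,z),\qquad Q(x,z)=G(x)-G(z)+(x-z)^\top v(z).
\]
An AMP step with weight $a\in(0,1]$ and stepsize $\eta>0$ maps $(x,w)\in\hat{X}\times\hat{X}$ to $(x^+,w^+)$, where
\begin{equation}\label{eq:AMP}
\begin{aligned}
m&=(1-a)x+aw, & p&=\PCal\big(w-\eta(v(w)+\nabla G(m))\big),\\
x^+&=(1-a)x+ap,\qquad & w^+&=\PCal\big(w-\eta(v(p)+\nabla G(m))\big).
\end{aligned}
\end{equation}
Each step uses $O(1)$ gradient evaluations. Let $(\hat{x}_j,w_j)$ be the pair obtained after $j\geq1$ steps from $\hat{x}_0=w_0\in\hat{X}$. The following rates, for the parameters used by JLZ, are proved in Appendix~\ref{app:AMP}.
\begin{theorem}\label{Thm:AMP}
\textnormal{(i)} If step $j$ uses $a_j=\frac{2}{j+1}$ and $\eta_j=\frac{j}{4\ell_G+3j\ell_F}$, then
\[
\gap(\hat{x}_j)\leq\frac{(4\ell_G+3j\ell_F)D^2}{j(j+1)}.
\]
\textnormal{(ii)} If $\alpha>0$ and every step uses $a=\frac14\min\{\alpha/\ell_F,\sqrt{\alpha/\ell_G}\}$ and $\eta=a/\alpha$, then
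\[
\gap(\hat{x}_j)\leq2(1-a)^j\gap(\hat{x}_0).
\]
\end{theorem}

\section{Main Results}\label{sec:results}
Both algorithms take as input $\gamma>1$, $\delta_0\in(0,1)$, $x_0\in\hat{X}$ and penalties $\beta_0^s,\rho_0^s>0$. Outer iteration $k\geq1$ sets
\[
\beta_k^s=\gamma^k\beta_0^s,\qquad\rho_k^s=\gamma^k\rho_0^s,\qquad\delta_k=\gamma^{-k}\delta_0,
\]
and forms a penalty function $G_k$. We write $Q_k$ and $\gap_k$ for $Q$ and $\gap$ with $G=G_k$. Then AMP is run from $x_{k-1}$ until it yields a point $x_k$ with
\begin{equation}\label{eq:stop}
\gap_k(x_k)\leq\delta_k.
\end{equation}
Remark~\ref{Rem:stop} explains how to guarantee this without evaluating the gap.

\subsection{Quadratic penalty method}
AMPQP uses
\[
G_k(x)=\sum_{s=1}^S\left(\tfrac{\beta_k^s}{2}\|\max\{0,A_sx^{\NCal_s}-b_s\}\|^2+\tfrac{\rho_k^s}{2}\|E_sx^{\NCal_s}-d_s\|^2\right).
\]
We absorb the initial penalties into a single affine map
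\[
c(x)=\left(\sqrt{\beta_0^s}\,(A_sx^{\NCal_s}-b_s),\ \sqrt{\rho_0^s}\,(E_sx^{\NCal_s}-d_s)\right)_{s\in[S]}.
\]
Let $\Pi$ replace each inequality coordinate by its positive part and leave the equality coordinates unchanged. Then $r(x)=\|\Pi(c(x))\|$ measures infeasibility, and $G_k=\frac12\gamma^kr^2$.

\subsection{Augmented Lagrangian method}
AMPAL starts from arbitrary multipliers $(\lambda_0^s,\mu_0^s)$ and uses
\[
G_k(x)=\sum_{s=1}^S\left(\tfrac{\beta_k^s}{2}\big\|\max\{0,A_sx^{\NCal_s}-b_s+\tfrac{\lambda_{k-1}^s}{\beta_k^s}\}\big\|^2+\tfrac{\rho_k^s}{2}\big\|E_sx^{\NCal_s}-d_s+\tfrac{\mu_{k-1}^s}{\rho_k^s}\big\|^2\right).
\]
After computing $x_k$, it sets
\[
\lambda_k^s=\max\{0,\lambda_{k-1}^s+\beta_k^s(A_sx_k^{\NCal_s}-b_s)\},\qquad\mu_k^s=\mu_{k-1}^s+\rho_k^s(E_sx_k^{\NCal_s}-d_s).
\]
Put $y_k=(\lambda_k^s/\sqrt{\beta_0^s},\,\mu_k^s/\sqrt{\rho_0^s})_{s\in[S]}$ and $u_k=y_{k-1}$. The last two displays become
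\begin{equation}\label{eq:common}
G_k(x)=\tfrac{\gamma^k}{2}\|\Pi(c(x)+\gamma^{-k}u_k)\|^2,\qquad y_k=\Pi(u_k+\gamma^kc(x_k)).
\end{equation}
AMPQP has the same form with $u_k=0$ for all $k$. In that case Eq.~\eqref{eq:common} defines $y_k$ for use in the analysis only.

\subsection{Iteration complexity bound}
Both theorems concern an NGNEP that has a variational solution, and a sufficiently small $\epsilon>0$. We let $N_{\textnormal{grad}}$ be the total number of gradient evaluations used to produce $x_T$.
\begin{theorem}\label{Thm:QP}
For some $T=O(\log(1/\epsilon))$, the iterate $x_T$ of AMPQP is an $\epsilon$-solution, with $O(\epsilon)$ on the right of Eq.~\eqref{eq:QVI}, and
\[
N_{\textnormal{grad}}=\begin{cases}O(\epsilon^{-1}),&\textnormal{if }\alpha=0,\\ O(\epsilon^{-1/2}),&\textnormal{if }\alpha>0.\end{cases}
\]
\end{theorem}
\begin{theorem}\label{Thm:AL}
For some $T=O(\log(1/\epsilon))$, the iterate $x_T$ of AMPAL is an $\epsilon$-solution, with $O(\epsilon\log^{1/2}(1/\epsilon))$ on the right of Eq.~\eqref{eq:QVI}, and
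\[
N_{\textnormal{grad}}=\begin{cases}O(\epsilon^{-1}\log^{1/2}(1/\epsilon)),&\textnormal{if }\alpha=0,\\ O(\epsilon^{-1/2}\log^{1/4}(1/\epsilon)\log\log(1/\epsilon)),&\textnormal{if }\alpha>0.\end{cases}
\]
\end{theorem}
The two theorems are proved together in Appendix~\ref{app:main}.
\begin{remark}\label{Rem:average}
The pseudocode of AMPAL in JLZ returns $\frac1T\sum_{k=1}^Tx_k$, while their proof concerns $x_T$. The last iterate is the right choice. Take one player with $\hat{X}=[0,1]$, cost $x^2/2-x$, constraint $x=0$ and $\mu_0=0$. Here $\gap_1(0)>0$, so $x_1>0$ if $\delta_0$ is small. The average is at least $x_1/T$, and it needs $\Omega(1/\epsilon)$ outer iterations to become $\epsilon$-feasible, although $\alpha=1$.
\end{remark}

\section{Conclusions}\label{sec:conclu}
The outer loops of AMPQP and AMPAL obey the same inequality for the multipliers. The penalty method resets its multiplier at each iteration, while the augmented Lagrangian method carries it forward along with the inner errors. This is the only source of logarithms in Theorem~\ref{Thm:AL}. We leave open whether they can be removed without tightening the tolerances $\delta_k$.

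\appendix
\section{Variational Equilibrium}\label{app:VE}
We record the standard conditions under which a variational solution exists, and show that this hypothesis cannot be dropped from the main theorems.
\begin{proposition}
A variational solution exists if some feasible point lies in the relative interior of $\hat{X}$, or if $\hat{X}$ is polyhedral and some point is feasible.
\end{proposition}
\begin{proof}
Let $X$ be the feasible set. By Brouwer's theorem, the map sending $x\in X$ to the projection of $x-v(x)$ onto $X$ has a fixed point $\bar{x}$. Thus $-v(\bar{x})$ is normal to $X$ at $\bar{x}$. Under either hypothesis, the normal cone of $X$ is the sum of the normal cones of $\hat{X}$ and of the polyhedron defined by the shared constraints~\citep[Corollary~23.8.1]{Roc70}. By Farkas' lemma, a normal to this polyhedron is a combination of the active constraint rows, with nonnegative coefficients on the inequalities. These coefficients satisfy Eq.~\eqref{eq:VE}.
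\end{proof}
\begin{example}\label{Ex:disk}
One player chooses $(\xi,\zeta)$ in the unit disk, with cost $-\zeta$ and constraint $\xi=1$. The only feasible point, $(1,0)$, is an equilibrium. We claim that, for either algorithm, there are arbitrarily small $\epsilon$ for which no iterate $x_k=(\xi_k,\zeta_k)$ is an $\epsilon$-solution.

The condition $Q_k(x_k,(1,0))\leq\delta_k$ gives $y_k^2\leq u_k^2+2\gamma^k+2\delta_0$. Since $|u_{k+1}|\leq|y_k|$, both $|u_k|$ and $|y_k|$ are $O(\gamma^{k/2})$. From $y_k-u_k=\gamma^kc(x_k)$ we get $\zeta_k^2\leq2(1-\xi_k)=O(\gamma^{-k/2})$. Hence, as $R\to\infty$, only $O(R)$ iterates have $\zeta_k\geq e^{-3R}$.

Now let $h=\sqrt{2\epsilon-\epsilon^2}$. An $\epsilon$-solution has $\zeta\leq h$ by $\epsilon$-feasibility, and $h-\zeta\leq\tilde{O}(\epsilon)$ by the deviation $(1-\epsilon,h)$. So $\log(1/\zeta)=\log(1/h)+o(1)$ as $\epsilon\to0$. If the claim were false, letting $\log(1/h)$ range over $[R,2R]$ would cover this interval by $O(R)$ intervals of length $o(1)$, which is impossible.
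\end{example}

\section{The AMP Algorithm}\label{app:AMP}
Both parts of Theorem~\ref{Thm:AMP} follow from one estimate for a single step.

\subsection{Technical lemma}
\begin{lemma}\label{Lemma:step}
If $\eta^2\ell_F^2+a\eta\ell_G+2\eta\alpha\leq1$, then the step in Eq.~\eqref{eq:AMP} satisfies, for all $z\in\hat{X}$,
\[
Q(x^+,z)+\tfrac{a}{2\eta}\|w^+-z\|^2\leq(1-a)Q(x,z)+\tfrac{a}{2\eta}(1-\eta\alpha)\|w-z\|^2.
\]
\end{lemma}
\begin{proof}
Let $g=v(p)+\nabla G(m)$. Since $x^+-m=a(p-w)$, smoothness and convexity of $G$ give
\begin{align*}
G(x^+)&\leq G(m)+(x^+-m)^\top\nabla G(m)+\tfrac{a^2\ell_G}{2}\|p-w\|^2\\
&\leq(1-a)G(x)+aG(z)+a(p-z)^\top\nabla G(m)+\tfrac{a^2\ell_G}{2}\|p-w\|^2.
\end{align*}
Together with $(p-z)^\top v(z)\leq(p-z)^\top v(p)-\alpha\|p-z\|^2$, this yields
\begin{equation}\label{eq:descent}
Q(x^+,z)-(1-a)Q(x,z)\leq a(p-z)^\top g+\tfrac{a^2\ell_G}{2}\|p-w\|^2-a\alpha\|p-z\|^2.
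\end{equation}
The projection defining $w^+$, tested at $z$, and the projection defining $p$, tested at $w^+$, give
\begin{align*}
2\eta(w^+-z)^\top g&\leq\|w-z\|^2-\|w^+-z\|^2-\|w-w^+\|^2,\\
2\eta(p-w^+)^\top g&\leq\|w-w^+\|^2-\|p-w\|^2-\|p-w^+\|^2+2\eta(p-w^+)^\top(v(p)-v(w)).
\end{align*}
The last two terms sum to at most $\eta^2\ell_F^2\|p-w\|^2$. Adding the two lines, we get
\[
2\eta(p-z)^\top g\leq\|w-z\|^2-\|w^+-z\|^2-(1-\eta^2\ell_F^2)\|p-w\|^2.
\]
Insert this and $\|p-z\|^2\geq\frac12\|w-z\|^2-\|p-w\|^2$ into Eq.~\eqref{eq:descent}. The coefficient of $\|p-w\|^2$ is $\frac{a}{2\eta}(\eta^2\ell_F^2+a\eta\ell_G+2\eta\alpha-1)\leq0$, and the remaining terms are those of the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:AMP}}
Fix $z\in\hat{X}$.

\paragraph{Part (i).} Lemma~\ref{Lemma:step} applies with $\alpha=0$, because $\eta_j^2\ell_F^2+a_j\eta_j\ell_G\leq\frac19+\frac12$. Multiplied by $j(j+1)$, it reads
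\[
j(j+1)Q(\hat{x}_j,z)-(j-1)jQ(\hat{x}_{j-1},z)\leq(4\ell_G+3j\ell_F)\left(\|w_{j-1}-z\|^2-\|w_j-z\|^2\right).
\]
The weights on the right increase with $j$, and the squared distances lie in $[0,D^2]$. Summation by parts gives $j(j+1)Q(\hat{x}_j,z)\leq(4\ell_G+3j\ell_F)D^2$.

\paragraph{Part (ii).} Here $\eta^2\ell_F^2+a\eta\ell_G+2\eta\alpha\leq\frac1{16}+\frac1{16}+\frac12$ and $\eta\alpha=a$. Iterating Lemma~\ref{Lemma:step} gives
\[
Q(\hat{x}_j,z)\leq(1-a)^j\left(Q(\hat{x}_0,z)+\tfrac{\alpha}{2}\|\hat{x}_0-z\|^2\right).
\]
At the midpoint $q=\frac12(\hat{x}_0+z)$, convexity and strong monotonicity give
\[
G(\hat{x}_0)-G(z)\leq2(G(\hat{x}_0)-G(q)),\qquad(\hat{x}_0-z)^\top v(z)+\tfrac{\alpha}{2}\|\hat{x}_0-z\|^2\leq2(\hat{x}_0-q)^\top v(q).
\]
Adding these, we obtain $Q(\hat{x}_0,z)+\frac{\alpha}{2}\|\hat{x}_0-z\|^2\leq2Q(\hat{x}_0,q)\leq2\gap(\hat{x}_0)$. \qed

\section{Iteration Complexity Analysis of the AMPQP and AMPAL Algorithms}\label{app:main}
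We treat both algorithms in the form of Eq.~\eqref{eq:common}, and set
\[
\kappa_k=1\ \text{ for AMPQP},\qquad\kappa_k=\sqrt{k}\ \text{ for AMPAL}.
\]
The map $\Pi$ is positively homogeneous and $1$-Lipschitz. In particular,
\begin{equation}\label{eq:triangle}
\|\Pi(y+y')\|\leq\|\Pi(y)\|+\|y'\|.
\end{equation}
The function $\frac12\|\Pi(y)\|^2$ is convex with gradient $\Pi(y)$, as one sees in each coordinate. Hence $G_k$ is convex, and Theorem~\ref{Thm:AMP} applies to it with $\ell_G=\gamma^k\sum_s(\beta_0^s\|A_s\|^2+\rho_0^s\|E_s\|^2)=O(\gamma^k)$.

\subsection{Technical lemmas}
Fix a variational solution $\bar{x}$ and put $\bar{y}=(\bar{\lambda}^s/\sqrt{\beta_0^s},\,\bar{\mu}^s/\sqrt{\rho_0^s})_{s\in[S]}$. Then Eq.~\eqref{eq:VE} reads $(x-\bar{x})^\top v(\bar{x})\geq-\bar{y}^\top c(x)$. Since $\bar{\lambda}^s\geq0$, we also have $\bar{y}^\top y\leq\bar{y}^\top\Pi(y)$ for every $y$. The first lemma is the core of the proof.
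\begin{lemma}\label{Lemma:dual}
For all $k\geq1$,
\begin{equation}\label{eq:dual}
\|y_k-\bar{y}\|^2-\|u_k-\bar{y}\|^2\leq2\gamma^k\gap_k(x_k)\leq2\delta_0.
\end{equation}
Consequently, $\gamma^kr(x_k)\leq\|y_k\|+\|u_k\|=O(\kappa_k)$.
\end{lemma}
\begin{proof}
Consider the three terms of $Q_k(x_k,\bar{x})$. By Eq.~\eqref{eq:common}, Eq.~\eqref{eq:triangle} with $\Pi(c(\bar{x}))=0$, and the two properties of $\bar{y}$,
\begin{gather*}
2\gamma^kG_k(x_k)=\|y_k\|^2,\qquad2\gamma^kG_k(\bar{x})\leq\|u_k\|^2,\\
\gamma^k(x_k-\bar{x})^\top v(\bar{x})\geq-\gamma^k\bar{y}^\top c(x_k)\geq-\bar{y}^\top(y_k-u_k).
\end{gather*}
Thus $2\gamma^kQ_k(x_k,\bar{x})\geq\|y_k\|^2-\|u_k\|^2-2\bar{y}^\top(y_k-u_k)$, which is the left side of Eq.~\eqref{eq:dual}.

For AMPQP we have $u_k=0$, so $\|y_k-\bar{y}\|^2\leq\|\bar{y}\|^2+2\delta_0$. For AMPAL we have $u_k=y_{k-1}$, so $\|y_k-\bar{y}\|^2\leq\|y_0-\bar{y}\|^2+2\delta_0k$. Finally, Eq.~\eqref{eq:triangle} with $y=u_k+\gamma^kc(x_k)$ and $y'=-u_k$ gives $\gamma^kr(x_k)\leq\|y_k\|+\|u_k\|$.
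\end{proof}
The second lemma says that each inner loop starts with a small gap. It is used only when $\alpha>0$.
\begin{lemma}\label{Lemma:warm}
For all $k\geq1$, we have $\gap_{k+1}(x_k)=O(\kappa_k^2\gamma^{-k})$.
\end{lemma}
\begin{proof}
Let $\sigma=\|\gamma^{-k}u_k-\gamma^{-k-1}u_{k+1}\|$. By Eq.~\eqref{eq:triangle} and Young's inequality $(t+\sigma)^2\leq\gamma t^2+\frac{\gamma}{\gamma-1}\sigma^2$, we have $G_k(z)\leq G_{k+1}(z)+\frac{\gamma^{k+1}\sigma^2}{2(\gamma-1)}$ for every $z$. Comparing $Q_{k+1}(x_k,z)$ with $Q_k(x_k,z)\leq\delta_k$ and using $G_k(x_k)\geq0$, we get
\begin{equation}\label{eq:warm}
\gap_{k+1}(x_k)\leq\delta_k+G_{k+1}(x_k)+\tfrac{\gamma^{k+1}\sigma^2}{2(\gamma-1)}.
\end{equation}
Moreover, $G_{k+1}(x_k)\leq\frac12\gamma^{k+1}(r(x_k)+\gamma^{-k-1}\|u_{k+1}\|)^2$. By Lemma~\ref{Lemma:dual}, each of $r(x_k)$, $\gamma^{-k-1}\|u_{k+1}\|$ and $\sigma$ is $O(\kappa_k\gamma^{-k})$, and the claim follows.
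\end{proof}

\subsection{Proof of Theorems~\ref{Thm:QP} and~\ref{Thm:AL}}
\paragraph{Feasibility.} By Lemma~\ref{Lemma:dual}, there is a constant $C>0$ such that every $x_k$ is $C\kappa_k\gamma^{-k}$-feasible. Let $T\geq1$ be the first index with $C\kappa_T\gamma^{-T}\leq\epsilon$. Then $x_T$ is $\epsilon$-feasible, and minimality gives
\[
T=O(\log(1/\epsilon)),\qquad\gamma^T=O(\kappa_T/\epsilon).
\]

\paragraph{Optimality.} Let $z$ be any $\epsilon$-feasible point. Then $r(z)$, $\delta_T$ and $\gamma^{-T}\|u_T\|$ are all $O(\epsilon)$. From $Q_T(x_T,z)\leq\delta_T$ and $G_T(x_T)\geq0$,
\[
(x_T-z)^\top v(z)\leq\delta_T+G_T(z)\leq\delta_T+\tfrac{\gamma^T}{2}\left(r(z)+\gamma^{-T}\|u_T\|\right)^2=O(\kappa_T\epsilon).
\]

\paragraph{Gradient evaluations.} If $\alpha=0$, Theorem~\ref{Thm:AMP}(i) with $\ell_G=O(\gamma^k)$ shows that Eq.~\eqref{eq:stop} holds after $O(\gamma^k)$ steps. If $\alpha>0$, then $1/a=O(\gamma^{k/2})$. Also $\gap_k(x_{k-1})/\delta_k=O(\kappa_k^2)$, by Lemma~\ref{Lemma:warm} for $k\geq2$ and trivially for $k=1$. So Theorem~\ref{Thm:AMP}(ii) shows that Eq.~\eqref{eq:stop} holds after $O(\gamma^{k/2}\log(2\kappa_k))$ steps. Summing the geometric series over $k\leq T$ gives
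\[
N_{\textnormal{grad}}=\begin{cases}O(\kappa_T/\epsilon),&\text{if }\alpha=0,\\ O\big(\sqrt{\kappa_T/\epsilon}\,\log(2\kappa_T)\big),&\text{if }\alpha>0.\end{cases}
\]
Substituting $\kappa_T=1$ proves Theorem~\ref{Thm:QP}, and substituting $\kappa_T=O(\log^{1/2}(1/\epsilon))$ proves Theorem~\ref{Thm:AL}. \qed

\begin{remark}\label{Rem:stop}
The length of each inner loop can be fixed before the loop starts, with the same bounds. For $\alpha=0$ it is read off from Theorem~\ref{Thm:AMP}(i). For $\alpha>0$ it is read off from Theorem~\ref{Thm:AMP}(ii), using $\gap_1(x_0)\leq G_1(x_0)+D\|v(x_0)\|$ and the computable right side of Eq.~\eqref{eq:warm}.

For $\alpha>0$, Theorem~2.4 of JLZ suggests longer loops, of $j=O(k\gamma^{k/2})$ steps with $(1-a)^j=O(\gamma^{-k})$. If the loops are extended to this length, Theorem~\ref{Thm:AMP}(ii) and Lemma~\ref{Lemma:warm} give $\gap_k(x_k)=O(k\gamma^{-2k})$. The errors $2\gamma^k\gap_k(x_k)$ in Eq.~\eqref{eq:dual} are then summable. The proof above therefore applies with $\kappa_k=1$ to both algorithms, and gives exactly the bound $O(\epsilon^{-1/2}\log(1/\epsilon))$ stated by JLZ.
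\end{remark}

\end{document}
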